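# Throughput collapse in the $M/G/c/c$ state dependent queuing model for $N$ road sections in tandem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a road of $N$ state dependent $M/G/c/c$ sections with quadratic fundamental diagrams, Poisson arrivals and a free exit. Each section works at the minimum of its own demand and the supply of the next one. A single section is insensitive to the service law. We show that in a tandem the service law can destroy almost all of the capacity. For every $N$ we construct a road with unequal sections, all of flow capacity at least $q$, whose stationary throughput in the limit of large sections is at most $Cq/N$ for every arrival rate. The constant $C$ is absolute, and the service laws are mixtures of two exponentials that depend on $N$. The order $1/N$ is optimal. With exponential laws, by contrast, the throughput tends to the bottleneck value uniformly in $N$. When blocked cars wait at the entrance, we also determine the largest arrival rate that is carried for all section sizes and all service laws.

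**Keywords:** Traffic flow modeling, finite queuing systems, Godunov scheme, insensitivity, capacity drop.

## 1. Introduction

The first question about a road is how much traffic it carries. In the first order theory of Lighthill, Whitham and Richards (LWR), the steady flow is the minimum of the arrival rate and the smallest section capacity. Queuing models add randomness to this picture. One expects the effect of that randomness to fade when each section holds many cars.

Guerouahane, Aissani, Farhi and Bouallouche-Medjkoune [1] coupled two $M/G/c/c$ state dependent sections through the demand and supply functions of the Godunov scheme. They approximated the throughput by a fixed point equation, and left analytic results and longer series for future work. Their formulas involve the service law only through its mean, as is correct for an isolated section.

We analyze the coupled system itself, for any number $N$ of sections and with a free exit. Our main result, Theorem 4.2, is that large sections do not restore the LWR flow. For suitable lengths, capacities and hyperexponential laws, the stationary throughput is $O(1/N)$ times the smallest capacity, whatever the arrival rate. A single stream of cars may thus load every section to at most one percent and still be rejected at least ninety-nine percent of the time. This is a worst case construction: the sections are very unequal, the laws have large variance, and the constant is large.

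Two further results complete the picture. Theorem 4.1 shows that no road loses more than a factor $N+1$, and that exponential sections attain the LWR value asymptotically, uniformly in $N$. Theorem 4.4 gives the exact worst case when cars can wait at the entrance.

Section 2 discusses earlier work and Section 3 recalls the model of one section. Section 4 defines the tandem and states the results. Section 5 concludes. The proofs are in the appendices.

## 2. Literature review

The state dependent section and its insensitivity go back to Cheah and Smith [2], and its use for vehicles to Jain and Smith [3]. Networks of such sections are usually evaluated by approximate decompositions, such as the expansion method [4] or the fixed point of [1]. Demand and supply functions come from the deterministic schemes of Daganzo [5] and Lebacque [6].

Stochastic versions of these schemes have fluid and Gaussian limits on finite horizons, for a fixed number of cells; see Jabari and Liu [7] and Mandjes and Storm [8]. Up to the entrance rule, the single class chain of [8] is our exponential case. Jin and Amin [9] study the throughput lost through spillback when capacities fluctuate for external reasons. Our capacities are constant.

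A state dependent section is a processor sharing queue. Bonald and Proutière [10] proved that a network of such queues is exactly insensitive only if its rates are balanced. This criterion does not say whether sensitivity survives when the buffers grow. Long first come first served lines with finite buffers were studied by Kelly [11] and Martin [12]. Those lines obey monotone recursions, which are not available here.

Instability below nominal capacity is known for multiclass networks whose stations feed one another [13], even at very small loads [14]. One explanation is the virtual station, a set of classes that cannot all be served together [15]. Our road has one class of cars and one route, and each section is visited once.

We use the fluid limit method of [13, 16]. To reach the stationary regime we compare exponential costs, as Freidlin and Wentzell do [17], and use a recurrence bound of Kac's type. Persistent periodic patterns under constant service were studied for one many-server queue by Liu and Whitt [18].

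## 3. Review on the $M/G/c/c$ state dependent section

Section $i$ has $c_i$ places and flow capacity $q_i$. It holds $n_i$ cars, and $\rho_i=n_i/c_i$. Put
$$\psi(u)=4u(1-u)\quad(0\le u\le \tfrac12),\qquad \psi(u)=1\quad(\tfrac12\le u\le1).$$
Then $u\le\psi(u)\le4u$. The demand and supply of the quadratic diagram are
$$\Delta_i=q_i\psi(\rho_i),\qquad \Sigma_i=q_i\psi(1-\rho_i).$$
These are the functions of [1], with our $c_i$ standing for their $c+1$, so that a full section has zero supply.

On entering section $i$, a car draws an independent positive service requirement from a law $G_i$ of mean one. The section works at a total rate $r_i$, shared equally among its cars. In [1] a section is called open if $r_i=\Delta_i$, constrained if $r_i=\min(\Delta_i,\Sigma_{i+1})$, and closed if $r_i=\min(\Delta_i,\Sigma_i)$.

## 4. $N$ road sections in tandem

### 4.1. The model

The road consists of $N-1$ constrained sections followed by an open one:
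$$r_i=\min(\Delta_i,\Sigma_{i+1})\quad(i<N),\qquad r_N=\Delta_N .$$
Cars arrive as a Poisson process of rate $\lambda$ and are lost if section 1 is full. A car that completes its requirement enters the next section. If several cars finish together and there is not enough room, the remaining ones wait and move as soon as places appear. No work is wasted on waiting cars, because $r_i=0$ while section $i+1$ is full.

Let $\mathcal A(t)$ be the number of cars admitted by time $t$. If each $G_i$ is a finite mixture of exponentials, the road is a finite Markov chain that can reach the empty state from every state. Its stationary throughput is then $\theta=\lim\mathcal A(t)/t$, and its blocking probability is $1-\theta/\lambda$. We write
$$q_*=\min_i q_i,\quad c_*=\min_i c_i,\quad \kappa_i=\min(q_i,q_{i+1}),\quad\kappa_N=q_N,\quad R=\sum_{i=1}^N\frac1{\kappa_i}.$$

### 4.2. Bounds on the throughput

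**Theorem 4.1.** *(a) For all sizes and service laws, almost surely,*
$$\frac{\min(\lambda,q_*)}{N+1}\le\frac1{1/\lambda+R}\le\liminf_{t\to\infty}\frac{\mathcal A(t)}t\le\limsup_{t\to\infty}\frac{\mathcal A(t)}t\le\min(\lambda,q_*).$$

*(b) If all laws are exponential, then $\theta\ge(1-3c_*^{-2/3})\min(\lambda,q_*)$ for every $N$.*

*Proof.* See Appendix A.

### 4.3. Collapse of the throughput

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. For every $N$ and $q>0$ there are capacities with $q_*=q$, lengths $L_i>0$, and laws $G_i$, each exponential or a mixture of two exponentials, such that the road with $c_i=\lceil L_ic\rceil$ satisfies*
$$\limsup_{c\to\infty}\theta\le\frac{Cq}{N}\qquad\text{for every }\lambda>0.$$
*The capacities, lengths and laws depend neither on $c$ nor on $\lambda$.*

*Proof.* See Appendix B.

By Theorem 4.1(a), the order $1/N$ cannot be improved. Taking $\lambda=\delta q$ and $N>C/\delta^2$, and using Theorem 4.1(b), we obtain the following.

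**Corollary 4.3.** *For every $\delta\in(0,1)$ there is a road as in Theorem 4.2, with $\lambda/q_i\le\delta$ for all $i$, whose blocking probability exceeds $1-\delta$ for all large $c$. If its laws are replaced by exponential laws of the same mean, its blocking probability tends to zero.*

No formula that uses only the means of the service laws can therefore approximate $\theta$ within a bounded factor on all roads.

The mechanism is a stop-and-go cycle. In each section of the construction, most cars are fast and a few are slow. When a downstream section fills with slow cars, fast cars fill the sections behind it. Their supplies nearly vanish, so work on slow cars stops there. Fast cars still pass, and the passing stream deposits slow cars in all these sections at once. The jam then dissolves one section after another. This takes a time of order $Nc$, during which only $O(c)$ cars pass.

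### 4.4. Cars waiting at the entrance

Suppose now that cars finding section 1 full wait in an unlimited queue, and enter as soon as there is room. Let $Q(t)$ be the length of this queue.

**Theorem 4.4.** *Fix $N\ge2$ and arbitrary capacities $q_1,\dots,q_N$.*

*(a) If $\lambda R\le1$, then $Q(t)/t\to0$ almost surely, for all sizes and service laws.*

*(b) Let $\lambda R>1$ and let all requirements equal one. There is a number $k$, depending on $\lambda$ and the capacities, such that if $c_i\ge kc_{i+1}$ for all $i<N$, then $Q(t)\to\infty$ almost surely, and $Q$ grows linearly with positive probability. The same holds if $N=2$ and $c_1=c_2$.*

*Proof.* See Appendix C.

The condition that is safe for all sizes and laws is thus $\sum_i\lambda/\kappa_i\le1$, whereas the LWR condition is $\max_i\lambda/\kappa_i\le1$. Constant requirements describe cars that all cover the length of a section at the common speed. In the numerical example of [1], the two sections have equal sizes and capacities of 5000 and 2500 veh/h. With constant service, a free exit and an entrance queue, the threshold for that road is 1250 veh/h.

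## 5. Conclusion and future work

With a free exit, the demand and supply coupling reproduces the LWR throughput for large exponential sections. For general laws it can lose a factor of order $N$, and no more. The insensitivity of one section thus does not justify using exponential formulas for a tandem.

Theorem 4.2 concerns the stationary regime and makes no claim about how quickly it is reached. It remains to find how much variability is needed for a loss of capacity, in particular on roads of identical sections. Closed last sections, merges and splits are not treated here.

## Appendix A. Proof of Theorem 4.1

**(a)** Let $H_i(t)=\int_0^tr_i$. By time $t$, section $i$ has received $\mathcal A(t)+O(1)$ cars, with total requirement $\mathcal A(t)+o(t)$. The unfinished work is at most $c_i$ times the largest of these requirements, which is $o(t)$. Hence, almost surely,
$$H_i(t)=\mathcal A(t)+o(t).\tag{1}$$
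Since $r_i\le\kappa_i$, the upper bound follows.

Call a section *loaded* if $\rho_i\ge1/2$. The last loaded section, if there is one, works at rate $\kappa_i$. Section 1 is therefore full for a time at most $\sum_iH_i(t)/\kappa_i$. By the law of large numbers for the arrivals, it is not full for a time $\mathcal A(t)/\lambda+o(t)$. Thus $t\le(1/\lambda+R)\mathcal A(t)+o(t)$. Finally, $R\le N/q_*$.

**(b)** Assume $3c_*^{-2/3}<1$, and put $\nu=\min(\lambda,q_*)$. Let $h_0$ count admissions and let $h_i$ count departures from section $i$, with additive constants chosen so that $h_{i-1}-h_i=n_i-c_i/2$. Then $h_i$ jumps at rate $r_i$, where $r_0=\lambda\mathbf 1\{n_1<c_1\}$. Since $\psi(\frac12-u)=1-4u^2$ for $0\le u\le\frac12$,
$$r_i\ge\nu\Big(1-\frac4{c_*^2}\sum_{j=i\pm1}(h_i-h_j)_+^2\Big),$$
where $j$ is restricted to $\{0,\dots,N\}$.

Let $\Phi=\sum_{i=0}^Ne^{-\gamma h_i}$ with $\gamma>0$. Using $d^2e^{-\gamma d}\le4/(e\gamma)^2$ for $d\ge0$, the generator $\mathcal L$ satisfies
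$$\mathcal L\Phi=-(1-e^{-\gamma})\sum_ir_ie^{-\gamma h_i}\le-\beta\Phi,\qquad\beta=\nu(1-e^{-\gamma})\Big(1-\frac{32}{(e\gamma c_*)^2}\Big).$$
Jensen's inequality gives $e^{-\gamma\mathbb Eh_0(t)}\le\Phi(0)e^{-\beta t}$, so $\theta\ge\beta/\gamma$. For $\gamma=2c_*^{-2/3}$ this is at least $\nu(1-c_*^{-2/3})(1-2c_*^{-2/3})$. ∎

## Appendix B. Proof of Theorem 4.2

We define the road in B.1 and derive its limit equations in B.2. We find a cycle of low throughput in B.3 and transfer it to the stochastic road in B.4. Other long-lived regimes may exist. In B.5 we show that those of much higher throughput have vanishing stationary weight.

### B.1. The road

By a change of time unit, take $q=\mu:=10^{-3}$. Since $\theta\le q_*$, it suffices to treat large $N$. Put
$$\alpha=2\mu,\qquad\sigma=\alpha^2/1000,\qquad\eta_i=\sigma/i^2.$$
Fix $T\ge20$ such that $e^{-3(T-4)-(i-1)/20}\le\eta_i/4$ for all $i\ge1$, and let $Z=4(3+\alpha T)$. All of these constants are absolute. Put
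$$M=N-5,\quad T_0=\frac{M-1}{25},\quad T_1=\frac{Z+1}\mu+M+T,\quad\lambda_0=\frac{6Z}{T_0}.$$
As $\theta\le\lambda$ and $\lambda_0=O(1/N)$, we may assume $\lambda\ge\lambda_0$.

Under the law $G(p,\varepsilon)$, a car is *slow* with probability $p$, and its requirement is then exponential with mean $(1-\varepsilon)/p$. Otherwise it is *fast*, with an exponential requirement of mean $\varepsilon/(1-p)$. Types are drawn afresh in each section. We relabel the sections, from upstream to downstream, as follows.

| Section | Capacity | Length | Law |
|---|---|---|---|
| $E$ (entrance) | $\alpha$ | $20Z$ | exponential |
| $0$ | $p^{-2}$ | $pS_0$ | $G(p,\varepsilon)$ |
| $i=1,\dots,M$ | $1$ | $pS_i$ | $G(p,\varepsilon)$ |
| $P=M+1$ | $p^{-1/2}$ | $pS_P$ | $G(p,\varepsilon)$ |
| $B=M+2$ | $\mu$ | $pS_B$ | $G(p,\varepsilon)$ |
| $V$ (valve) | $1/\ell$ | $\ell$ | $G(p',\varepsilon')$ |

Here $S_0=3$, $S_P=Z$, $S_B=12Z$, and
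$$S_{M-1}=1,\qquad S_M=1+\eta_{M-1},\qquad S_i=S_{i+1}+\eta_i\quad(1\le i\le M-2).$$
Thus $1\le S_i\le1.01$ for $1\le i\le M$.

Sections $0,\dots,B$ form the *core*. The *free road* consists of $E$ and the core, with $r_B=\Delta_B$. The *isolated core* also has $r_B=\Delta_B$, and it is fed at rate $\min(\alpha,\Sigma_0)$. The core of the free road evolves as the isolated core while $\rho_E\ge1/2$.

Given $M$, we choose in order $p$, two constants $a_0$ and $T_2$, then $\varepsilon$, $\ell$ and $\varepsilon'$. These determine $p'$. None of them depends on $\lambda$. Finally $c\to\infty$.

### B.2. Limit equations

Until B.5, time and numbers of cars are measured in units of $c$. Write $\rho_k=x_k+z_k$, where $x_k$ and $z_k$ are the fractions of places held by slow and fast cars. The work rate on fast cars is $r_k^f=r_kz_k/\rho_k$. Let $a\le\alpha$ be the rate at which cars enter the core.

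Consider the following martingales:

- departures of each type from each section upstream of $V$, minus their compensators;
- slow entries into each core section, minus $p$ times all entries;
- admissions from a Poisson substream of rate $\lambda_0$, minus their compensator.

On a given finite horizon, call a path *typical* if all of them stay within $p\varepsilon$ of zero. Their jumps and intensities before scaling are bounded. The exponential martingale inequality therefore gives $\gamma>0$ such that
$$\Pr(\text{typical})\ge1-e^{-\gamma c}\tag{2}$$
for large $c$, from every state and every stopping time. The valve acts only by lowering $r_B$, so $\gamma$ does not depend on its parameters.

In what follows, constants in $O(\varepsilon)$ may depend on the horizon and on the parameters chosen before $\varepsilon$. On a typical path the number of departures from each core section is bounded independently of $\varepsilon$. Fast departures have intensity $(1-p)r_k^f/\varepsilon$. It follows that
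$$\int r_k^f=O(\varepsilon),\qquad S_k\big(x_k(t)-x_k(0)\big)=(\text{entries into }k\text{ by time }t)-\int_0^tr_k+O(\varepsilon).\tag{3}$$
For $k<B$ we have $r_k\ge\mu\rho_k(1-\rho_{k+1})$. Hence
$$\int z_k(1-\rho_{k+1})=O(\varepsilon)\quad(k<B),\qquad\int z_B=O(\varepsilon),\tag{4}$$
the second estimate holding whenever the exit supply is bounded below by a positive constant.

Define the *slack* $s_k=S_k(1-x_k)+\sum_{0\le i<k}pS_i(1-\rho_i)$. By (3) and conservation of cars,
$$s_k(t)-s_k(0)=\int_0^t(r_k-a)+O(\varepsilon).\tag{5}$$

Call a time *regular* if $z_B\le p^2$ and $\min(z_k,1-\rho_{k+1})\le p^2$ for all $k<B$. Call a path of the isolated core *accurate* if, on $[0,1/p]$, the error in (5) and the measure of the irregular times are both at most $p^2$. Given $p$, typical paths are accurate when $\varepsilon$ is small.

**Lemma B.1.** *Every sequence of accurate paths with $p\to0$ has a subsequence along which $s_k$, $x_k$, $\int a$ and $\int r_k$ converge locally uniformly to Lipschitz functions. Keep the same notation for the limit, put $y_k=1-x_k=s_k/S_k$, and call $k$ clogged when $s_k=0$. Then the following hold, with statements about rates understood almost everywhere.*

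*(L1) We have $\dot s_k=r_k-a$, $0\le a\le\alpha$, $0\le r_k\le1$ and $r_P,r_B\le\mu$. Also $r_k\le\psi(y_{k+1})$ for $k<M$.*

*(L2) If no section is clogged, then $a=\alpha$. If no section downstream of $k$ is clogged, then*
$$r_k=\begin{cases}\psi(y_1)&k=0,\ x_0>0,\\ \min(\psi(x_k),\psi(y_{k+1}))&1\le k<M,\\ \psi(x_M)&k=M,\\ \mu\psi(y_B)&k=P,\ x_P>0,\\ \mu\psi(x_B)&k=B.\end{cases}$$

*(L3) Suppose that the set $I$ of sections clogged at time $u$ is nonempty, that $M\notin I$, and that $\psi(y_{k+1}(u))<\alpha$ for all $k\in I$ with $k<M$. Then on some interval $[u,u']$ with $u'>u$, some section is clogged at every instant, and $r_i=0$ for all $i<\min I$.*

*Proof.* Compactness and (L1) follow from (5), from the bounds on the rates, and from $\rho_k\ge x_k$.

For (L2), take a compact interval on which the limits $s_j$ are positive for all $j>k$. For small $p$, the corresponding $x_j$ are bounded away from one. At a regular time, downward induction from $B$ then gives $z_j\le p^2$ for all $j\ge k$. The formulas follow by passing to the limit in $\min(\Delta_k,\Sigma_{k+1})$. The same argument applies to $a$.

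For (L3), consider the paths before the limit. At a regular time with $a<\alpha$ we have $1-\rho_0\le p^2$. Let $k$ be the first section with $z_k\le p^2$. Then $1-\rho_j\le p^2$ for all $j\le k$. Thus $\underline s:=\min_js_j\le Kp^2$, with $K$ independent of $p$.

On a short interval $[u,u']$, this minimum is attained in $I$, and $r_k\le\alpha-\eta$ for all $k\in I$ and some fixed $\eta>0$. By (5), while $\underline s>Kp^2$ it falls at rate at least $\eta$, up to a total error $O(p^2)$. Since $\underline s(u)\to0$, we get $\underline s=O(p^2)$ on $[u+\delta,u']$ for each fixed $\delta>0$ and small $p$. For $i<\min I$, the definition of the slack now gives $1-\rho_{i+1}=O(p)$. Hence $r_i\le4p^{-1/2}O(p)\to0$. ∎

### B.3. The cycle

Put $w_i=S_ix_i-S_{i+1}x_{i+1}$. Let $\mathcal K$ be the set of vectors $x$ such that
$$x_k\le\tfrac1{10}\ \ (0\le k\le M),\qquad|w_i|\le\tfrac12\eta_i\ \ (1\le i<M),\qquad x_P\le\tfrac12,\qquad x_B\le\tfrac14 .$$

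**Lemma B.2.** *Let $M$ be large. A limit path that starts in $\mathcal K$, or with all sections clogged, satisfies all the inequalities defining $\mathcal K$ strictly at some time $t\in[T_0,T_1]$ with $\int_0^ta\le3Z$.*

*Proof.* We first note a contraction. Let $1\le i<M$, and suppose that $x_j\le1/10$ and $r_j=\psi(x_j)$ for $j=i,i+1$. The mean value theorem gives $\dot w_i=-\xi\,(w_i-(S_i-S_{i+1})x_{i+1})$ with $\xi\ge3$. Under these conditions,
$$(|w_i|-\eta_i/10)_+\ \text{ decays at exponential rate at least }3.\tag{6}$$

**Step 1. The sections fill.** Start in $\mathcal K$. While nothing is clogged, $a=\alpha$. By (L2) and (6), the constraints of $\mathcal K$ on sections $0,\dots,M$ persist. The slack of $P$ falls at rate at least $\mu$, so $P$ clogs by time $Z/\mu$. We have $x_B<1/2$ as long as $\int a<3Z$.

Apply (L3) with $I=\{P\}$. Until another section clogs, $P$ stays clogged, sections $0,\dots,M$ do no work, and $a=r_P=\mu$. Their slacks all fall at rate $\mu$. Initially $s_0\ge2.7$ and $s_{M-1}\le1$. Moreover $s_i-s_{i+1}=S_i-S_{i+1}-w_i$ has the sign of $S_i-S_{i+1}$, and modulus at most $3\eta_i/2$. So $M-1$ clogs next.

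This step takes a time at most $(Z+1)/\mu$ and a flow at most $2Z+1$. Restart the clock at its end. Put $b_i=s_i(0)$, $A(t)=\int_0^ta$ and $H_i(t)=\int_0^tr_i$, so that $s_i=b_i+H_i-A$. There are two initial conditions to treat.

- **Case (i).** $3\sigma\ge b_1>\dots>b_{M-1}=0$, $0<b_M\le3\sigma$, $b_0\ge1.7$, $b_P=0$ and $x_B\le0.43$.
- **Case (ii).** All $b_k$ are zero.

For $1\le i<M$, let $t_i$ be the first time at which $A=b_i$, and let $t_M=0$. Let $\omega$ be the infimum of the positive times at which $P$ or $B$ is clogged.

In case (i), for $t\le\mu/16$ we have $r_P=\mu$ and $r_{M-1}\le4(3\sigma+t)\le\mu/2$. So $s_P\ge s_P-s_{M-1}\ge\mu t/2$, and $\omega>\mu/16$. In case (ii), positivity of $\omega$ is shown in Step 4, without using Steps 2 and 3.

**Step 2. The discharge front is steep.** Let $F(y)=3y/(2+6y)$. On $[0,1]$ we have $F\le3/8$ and $F'=\frac32(1-2F)^2$. For $0\le v\le3/8$,
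$$\psi(F(v))-\tfrac32(1-2v)^2\psi(v)=\frac{6v\,[\,1+\frac32v-(1-v)(1+v-6v^2)^2\,]}{(1+3v)^2}\ge\frac{v^2}2,\tag{7}$$
because the bracket is at least $v/2$.

Let $1\le j<M$ and $t_j<\omega$. Suppose that section $i$ is clogged at time $t_i$ for each $j\le i<M$. We claim that
$$y_{i+1}>F(y_i)\quad\text{on }(t_i,\omega),\qquad j\le i<M.\tag{8}$$

We use downward induction on $i$. On $(t_i,\omega)$ no section beyond $i+1$ is clogged, so $r_{i+1}$ is the continuous function given by (L2). Put $v=y_{i+1}$, $g=F(y_i)-v$ and $\varphi=F'(y_i)S_{i+1}/S_i$. Then $g(t_i)\le0$, and (L1) gives
$$S_{i+1}\dot g\le\varphi\psi(v)-r_{i+1}+\alpha(1-\varphi)_+ .\tag{9}$$
We show that the right side is negative when $0\le g\le0.01$. In that range $v\le3/8$ and $F'(y_i)\le\frac32(1-2v)^2$.

If $i=M-1$, then $r_M=1$, while (7) gives $\varphi\psi(v)\le1.01\,\psi(3/8)<0.95$. If $i<M-1$, then $\varphi\le F'(y_i)$, and $r_{i+1}>\psi(F(v))$ by induction. By (7), the first two terms in (9) sum to less than $-v^2/2$. When $F(y_i)\le0.08$ we have $\varphi>1$, and the last term vanishes. Otherwise $v>0.07$, so $v^2/2>\alpha$.

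Thus $g$ cannot become positive. Nor can it vanish after $t_i$, since it would then be positive just before. This proves (8).

**Step 3. Sections ahead of the front are idle.** We claim that $H_i=0$ up to time $\min(t_i,\omega)$, for $1\le i<M$. This is trivial in case (ii).

In case (i), let $u\le\min(t_1,\omega)$ be the last time up to which the claim holds and some section is always clogged. Suppose $u<\min(t_1,\omega)$. Then $A(u)\le3\sigma$, and (8) applies to the indices with $t_i\le u$. Sections $0$ and $M$, and those with $t_i>u$, are not clogged at $u$.

Suppose that a clogged section $k<M$ had $\psi(y_{k+1}(u))\ge\alpha$. Then $y_{k+1}(u)\ge\alpha/4$, whereas $y_{k+1}(t_{k+1})\le3\sigma$. All $y_j$ are 1-Lipschitz. So $[u-\alpha/8,u]$ lies in $(t_{k+1},\omega)$, and on this interval $y_{k+1}\ge\alpha/8$ and $y_k\le1/2$. By (8) and (L2), $r_k\ge\alpha/4$ there. Hence $H_k(u)\ge\alpha^2/32>A(u)$, which contradicts $s_k(u)=0$.

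So (L3) applies at $u$, and it extends both properties beyond $u$. This contradiction proves the claim. In particular, (8) holds whenever $t_i<\omega$.

**Step 4. The flow stops for a long time.** For $1\le i\le M-2$ and $t\ge t_i$, we have $r_i\le4s_{i+1}\le4H_{i+1}$. Before $t_i$, Step 3 gives $r_i=0$. Integrating from $H_{M-1}\le t$, we get
$$H_1(t)\le\frac{(4t)^{M-1}}{(M-1)!}\le\Big(\frac t{2T_0}\Big)^{M-1},\qquad A\le b_1+H_1.\tag{10}$$
This holds up to $\omega$ in case (i), and at all times in case (ii). For large $M$ it gives $A\le4\sigma$ when, in addition, $t\le T_0$.

In case (i), $s_P\ge\mu^2/16-4\sigma>0$ between times $\mu/16$ and $\min(\omega,T_0)$, and $x_B<1/2$. So $\omega>T_0$.

In case (ii), $A\le2^{1-M}\min(t^2,1)$ on $[0,T_0]$. By (L2), $H_B\ge\mu\min(t,1)$, so $s_B\ge\frac\mu2\min(t,1)$. By (L2) again, $H_P\ge\mu^2\min(t^2,1)/(48Z)$. For large $M$ this exceeds $A$ on $(0,T_0]$, so again $\omega>T_0$.

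In both cases, on $[1,T_0]$ we have $r_B\ge\mu/8$ while $x_B\ge1/8$, and $r_P\ge\mu^2/(24Z)$ while $x_P>0$. For large $M$, each of $x_P$ and $x_B$ is therefore at most $1/8$ at some time before $T_0$. Consequently,
$$x_P<\tfrac12\ \text{ and }\ x_B<\tfrac14\quad\text{whenever }t\ge T_0\text{ and }A(t)\le Z/4.\tag{11}$$

**Step 5. The sections clear.** We work before time $\omega$. For $1\le i\le M$, let $\tau_i$ be the first time at which $y_i=1/12$. Note that $\psi(1/12)>0.3$, $F(1/12)=1/10$ and $\tau_M\le1$.

We show by downward induction that $y_i\ge1/12$ after $\tau_i$. This is clear for $i=M$. For $i<M$, (8) gives $y_{i+1}(\tau_i)>1/10$. After $\tau_{i+1}$, (L2) gives $r_i\ge\min(\psi(x_i),0.3)$, so $\dot y_i\ge0.29$ while $x_i\ge1/12$. This completes the induction and shows that
$$\tau_{i+1}+\tfrac1{60}\le\tau_i\le\tau_{i+1}+1.\tag{12}$$
From time $\tau_i+3$ on, $x_i\le1/12$ and $r_i=\psi(x_i)$. Likewise $x_0=0$ from time $\tau_1+11$ on.

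Next we bound the flow. Before $t_2$ we have $r_1=0$. Between $t_2$ and $\tau_2$, (8) gives
$$r_2\ge\psi(F(y_2))\ge\psi(1.2\,y_2)\ge1.08\,\psi(y_2)\ge1.08\,r_1 .$$
Up to $\tau_2$ we also have $H_2-H_1=s_2-s_1+b_1-b_2\le0.1$. So $H_1\le1.25$ and $A\le2$ up to $\min(\tau_2,\omega)$.

Put $t^*=\tau_2+T$. Then $A\le2+\alpha T<Z/4$ up to $\min(t^*,\omega)$. By (11) and (12), $t^*<\omega$ and $t^*\le M+T$. Since $H_1(\tau_1)\ge1/12-3\sigma$, (10) gives $t^*>\tau_1>T_0$.

Finally, by (12), the contraction (6) has acted on $w_i$ for a time at least $T-4+(i-1)/60$ before $t^*$. By the choice of $T$, $|w_i(t^*)|\le\eta_i/10+\eta_i/4$. All the inequalities defining $\mathcal K$ are thus strict at $t^*$. Adding the time and flow of Step 1 completes the proof. ∎

### B.4. Return to the stochastic road

Call a state of the free road *good* if $\rho_E\ge3/4$ and either $x\in\mathcal K$ or $\min_kx_k\ge1-p$.

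**Lemma B.3.** *For small $p$, then small $\varepsilon$ and large $c$, the following holds with probability at least $1-e^{-\gamma c}$ from every good state. The free road is good again at a stopping time in $[T_0,T_1]$, and at most $6Z$ cars have left it by then.*

*Proof.* For small $p$, every accurate path with a good initial $x$ visits $\mathcal K$ at a time in $[T_0,T_1]$ with $\int a\le4Z$. Otherwise a sequence of counterexamples with $p\to0$ would have a limit contradicting Lemma B.2. Fix such a $p$, small enough that the core has total length less than $Z$. Stop at the first visit to $\mathcal K$ from time $T_0$ on.

On a typical path, at most $4Z+1<5Z$ cars enter the core by then. So $\rho_E$ stays above $1/2$, and the core does evolve as the isolated core. If $E$ is full at some instant, it ends with $\rho_E\ge3/4$. If not, it admits at least $\lambda_0T_0-1\ge5Z$ cars, with the same conclusion. ∎

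The next lemma shows that a nearly shut exit produces a good state from any initial state.

**Lemma B.4.** *There are $a_0\in(0,\mu)$ and $T_2\ge\max(T_0,4Z)$, depending only on $M$ and $p$, such that for small $\varepsilon$ every typical path has the following properties.*

*(a) If $\Sigma_V\ge a_0/2$ on $[0,T_2]$, at least one unit of cars leaves $B$.*

*(b) If $a_0/2\le\Sigma_V\le a_0$ on $[0,T_2]$, then $\rho_E\ge7/8$ and $\min_kx_k\ge1-p/2$ at time $T_2$.*

*Proof.* For small $\varepsilon$, every section $k$ upstream of $V$ releases cars with intensity at least $pr_k$.

We begin with (b). For each boundary $j$, from the entrance of $E$ to the entrance of $B$, let $U_j$ be $S_B(1-x_B)$ plus the number of vacant places between $j$ and the entrance of $B$. By (3), the increment of $U_j$ equals $\int r_B$ minus the number of cars crossing $j$, up to $O(\varepsilon)$. Let $U=\sum_jU_j$.

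Fix a small $\delta>0$. There is a constant $K$, depending only on $M$, such that $U>K\delta$ and $z_B\le\delta$ force some section upstream of $V$ to have $\rho<1-\delta$. The first such section is fed with intensity at least $\beta=\min(\lambda_0,p\mu\delta)$. Take $a_0=\beta/(2N)$. By (4), while $U>K\delta$ it falls at rate at least $\beta/2$, up to a total error $O(\varepsilon)$. So $U\le2K\delta$ after a bounded time. We choose $\delta$ so that this implies $\rho\ge1-p/8$ in $E$ and in every core section.

From then on $r_B\ge a_0/2$. Since the $U_j$ are bounded, each boundary is crossed by at least $a_0t/2-O(1)$ cars in time $t$. Whenever $x_k\le1-p/4$, we have $z_k\ge p/8$ and hence $r_k\le8r_k^f/p$. The total work of section $k$ at such times is therefore $O(\varepsilon)$. By (3), $x_k$ exceeds $1-p/4$ within a bounded time, and then stays above $1-p/4-O(\varepsilon)$. These time bounds do not depend on $\varepsilon$, so (b) holds for every sufficiently large $T_2$.

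For (a), at each instant either $E$ is not full, or the last loaded section upstream of $V$ works at rate at least $a_0/2$. The total intensity of crossings of all boundaries up to the exit of $B$ is thus at least $\min(\lambda_0,pa_0/2)$. The counts at two boundaries differ by at most the length of the road. It suffices to enlarge $T_2$. ∎

We now fix $\varepsilon$, and then $\gamma$ in (2) for the horizon $\max(1/p,4T_2)$.

### B.5. The stationary regime

The valve is less likely to fill when the throughput is low. Once filled, it can put the road in a good state. We turn these two facts into a bound on the stationary throughput.

Run the whole road in stationarity. Time remains scaled, but cars are now counted individually. Block $j$ is the interval $[jT_2,(j+1)T_2)$. Put
$$m=\lceil\ell c\rceil,\quad p'=\frac{(1-\varepsilon')\ell^2}{T_2},\quad\theta_0=\frac{18Z}{T_0},\quad\theta_1=80e^5\theta_0,\quad J=\lfloor(13\theta_0\ell)^{-m}\rfloor,$$
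with $\varepsilon'\le1/2$. The estimates below hold for small $\ell$ and large $c$. In particular $J\to\infty$ and $J\le e^{\gamma c/2}$.

Let $Y$ and $Y'$ be the numbers of slow and fast cars in the valve, and let $n=Y+Y'$. We drive $Y$ by two sources of randomness, independent of all the others.

- A sequence of *coins* gives the types of successive cars entering $V$.
- A Poisson *clock* rings $\ell c$ times per block on average, and each ring carries a uniform mark. A slow car leaves at a ring if the mark is at most $\psi(n/m)Y/n$. This threshold is at least $Y/m$.

Estimate (2) remains valid conditionally on the coins and the clock.

Let $\mathcal B$ be the event that $Y'>a_0\ell m/16$ at some time in blocks $0,\dots,J$. In unscaled time, cars enter $V$ at rate at most $1/\varepsilon$, and each fast car leaves at rate at least $1/(\varepsilon'm)$. So $Y'$ is dominated by a stationary $M/M/\infty$ queue of mean $\varepsilon'm/\varepsilon$. Apply the Poisson tail bound at time zero and at the arrivals of this queue, whose expected number is $O(Jc)$. For a small $\varepsilon'$ independent of $c$, we obtain
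$$\Pr(\mathcal B)\le1/J.\tag{13}$$

Let $m'=\lfloor(1-2\ell)m\rfloor$. Choose an integer $m^*\in(m',m)$ with $\ell^{-1}\psi(1-m^*/m)\in[3a_0/4,a_0]$. Outside $\mathcal B$, the following hold.

- If $Y\le m'$, then $\Sigma_V\ge1$, so the road upstream evolves as the free road.
- If $Y\le m^*$, then $\Sigma_V\ge a_0/2$.
- If $Y=m^*$, then $a_0/2\le\Sigma_V\le a_0$.

Let $\mathcal D_j$ be the event that $Y>m'$ at some time in block $j$.

**Step 1. A filled valve can reset the road.** On $\mathcal D_0$, start from the first time at which $Y>m'$, and call its value $Y_0$. Prescribe the clock on four successive periods, and the coins, as follows.

1. For a time $T_2$, there are exactly $(Y_0-m^*)_+$ rings, all with marks below $1/2$.
2. For a time $T_2$, there is no ring.
3. For a time $p/8$, there are exactly $m^*-m'$ rings, all with marks below $1/2$.
4. Within a time $T_2$, the following death process reaches zero. It starts at $m'$, and loses one unit at each ring whose mark is at most its current value divided by $m$.
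5. The first $(m^*-Y_0)_+$ coins say slow, and the next $\lceil T_2c\rceil$ say fast.

These five events are independent, and each has probability at least $e^{-m}$. For the first three, the probability is $e^{-\Lambda}(\Lambda/2)^j/j!$, where $j\le3\ell m\le\Lambda/2$ and $\Lambda\le m$. For the fourth it is $(1-e^{-\ell c/m})^{m'}$. For the fifth it is at least $(p')^{3\ell m}(1-p')^{T_2c+1}$, and $\ell\log(1/p')\to0$ as $\ell\to0$.

Suppose that they all occur, that the path is typical, and that $\mathcal B$ does not occur. Fewer than $T_2c$ cars enter $V$ during the four periods. The first period ends with $Y=m^*$, by Lemma B.4(a) in the case $Y_0<m^*$. Lemma B.4(b) applies to the second period. During the third, each $x_k$ falls by at most $p/8+O(\varepsilon)$, and $\rho_E$ stays above $3/4$. The third period therefore ends in a good state with $Y=m'$. During the fourth, $Y$ decreases to zero.

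**Step 2. After a reset the valve stays open for a long time.** Run the free road from this good state. By Lemma B.3, with probability $1-O(Je^{-\gamma c})\to1$ it completes enough successive cycles to cover $J$ blocks. It then releases at most
$$6Z(T_2/T_0+2)c\le\theta_0T_2c$$
cars per block.

Condition on such a path. As long as the true road follows it, $Y$ is dominated after the fourth period by an initially empty infinite server queue. Each released car joins this queue with probability $p'$, and stays for an exponential time of mean at most two blocks. The number of cars present at some time in a given block is a sum of independent Bernoulli variables, with mean at most
$$p'\theta_0T_2c\Big(1+\sum_{j\ge0}e^{-j/2}\Big)\le4\theta_0\ell m .$$
It exceeds $m'$ with probability at most
$$(4e\theta_0\ell m/m')^{m'}\le(12\theta_0\ell)^m=o(1/J).$$

Combine this with Step 1. Given $\mathcal D_0$, with probability at least $\frac12e^{-5m}$, either $\mathcal B$ occurs or none of $\mathcal D_5,\dots,\mathcal D_J$ occurs.

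The events $\mathcal D_k\cap\bigcap_{j=5}^J\mathcal D_{k+j}^{\,c}$, for multiples $k$ of five in $[0,J]$, are disjoint. By stationarity they have the same probability, which is therefore at most $5/J$. With (13), this gives
$$\Pr(\mathcal D_0)\le12e^{5m}/J\longrightarrow0.\tag{14}$$

**Step 3. A high throughput would fill the valve too often.** Run the free road from the stationary state at time zero, with the same upstream randomness as the true road. Let $\mathcal F$ be the event that it releases at least $\nu=\lceil\theta_1T_2c\rceil$ cars in block 0.

Let $\mathcal C$ be the event that the clock does not ring in block 0 and that at least $m$ of the first $\nu$ coins say slow. It is independent of $\mathcal F$, and
$$\Pr(\mathcal C)\ge e^{-m}(\nu p'/m)^m(1-p')^\nu\ge(\theta_1\ell/6)^m .$$
Outside $\mathcal D_0\cup\mathcal B$ the two roads agree throughout block 0, and $\mathcal F\cap\mathcal C$ would then force $Y\ge m>m'$. So $\mathcal F\cap\mathcal C\subset\mathcal D_0\cup\mathcal B$. By (13) and (14),
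$$\Pr(\mathcal F)\le\Big(\frac6{\theta_1\ell}\Big)^m\frac{13e^{5m}}J\le26\Big(\frac{78}{80}\Big)^m\longrightarrow0 .$$

With probability tending to one, fewer than $\nu$ cars therefore leave section $B$ of the true road in block 0. This number has mean $\theta T_2c$. It is dominated by a Poisson variable of mean $T_2c/\varepsilon$, so it is uniformly integrable after division by $c$. We conclude that
$$\limsup_{c\to\infty}\theta\le\theta_1=\frac{36000\,e^5Z}{N-6}.$$
Since $Z$ and $\mu$ are absolute constants, the theorem follows. ∎

## Appendix C. Proof of Theorem 4.4

**(a)** Identity (1) still holds. Let $u$ be the last time before $t$ at which the queue was empty, or zero if there is none. Section 1 is full on $(u,t)$, so the argument of Appendix A gives
$$t-u\le R\,(\mathcal A(t)-\mathcal A(u))+o(t).$$
Hence $Q(t)\le(\lambda-1/R)(t-u)+o(t)\le o(t)$.

**(b)** Take $k>\max(2,\,4R\max_i\kappa_i)$.

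*Draining.* Without input, sections $i,\dots,N$ empty from any state within the time $\delta_i=4Rc_i$. Indeed, they hold at most $2c_i$ cars. While one of them is loaded, the last loaded section $j$ works at rate $\kappa_j$, and such times total at most $2Rc_i$. While none is loaded, each car in section $j$ is served at speed at least $\kappa_j/c_j$, and such times also total at most $2Rc_i$. By the choice of $k$, $\delta_{i+1}<c_i/\kappa_i$.

*Platoons.* Let $\mathcal T_i(b)$ be the time needed to clear $b$ cars that wait at the entrance of the empty road $i,\dots,N$. The first $c_i$ cars enter together and form a platoon. They finish together, after a time at least $c_i/\kappa_i$.

For $i<N$, the platoon then waits at the entrance of the empty road $i+1,\dots,N$. By the draining bound, its last car leaves section $i$ at least $\mathcal T_{i+1}(c_i)-\delta_{i+1}$ later. Until that moment section $i+1$ is full, so $r_i=0$. The replacement cars receive no service and form a new platoon. Since $\delta_{i+1}<c_i/\kappa_i$, every full platoon finds the downstream road empty when it finishes.

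Put $\pi_N=c_N/\kappa_N$ and $\pi_i=c_i/\kappa_i+\mathcal T_{i+1}(c_i)-\delta_{i+1}$. The $j$th full platoon cannot have left section $i$ before time $j\pi_i$. Hence $\mathcal T_i(b)\ge\lfloor b/c_i\rfloor\pi_i$, and
$$\frac{\pi_i}{c_i}\ge\frac1{\kappa_i}+\Big(1-\frac1k\Big)\frac{\pi_{i+1}}{c_{i+1}}-\frac{4R}k .$$
It follows that $\pi_1/c_1\ge(1-5N/k)R$. Increase $k$ so that $c_1/\pi_1<\lambda$.

If instead $N=2$ and $c_1=c_2$, each platoon fills section 2 and stops section 1 for a time $c_2/q_2$. The period is then exactly $\pi_1=c_1R$.

*Reaching the platoon regime.* Start from the empty system. With positive probability, $c_2$ cars arrive within a very short interval, and no other car arrives until they have all left section 1. For fixed sizes, the nonzero speeds are bounded above and away from zero. These cars therefore fill section 2, and keep it full for a time bounded below. Any prescribed number $c_1+b$ of cars may arrive in that time.

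Section 1 then holds a full platoon, and $b$ cars wait. The downstream road empties before this platoon finishes. This follows from $\delta_2<c_1/\kappa_1$ or, when $c_1=c_2$, from the shortness of the initial interval.

As long as the queue does not run out, at most $c_1(1+t/\pi_1)$ cars are admitted in the next $t$ time units. Since $\lambda>c_1/\pi_1$, for large $b$ there is a positive probability that the queue never runs out and grows linearly.

Finally, from any state with $Q\le K$, the system empties in a bounded time if no car arrives. The probability that $Q\to\infty$ is therefore bounded below on such states. By Lévy's zero-one law, the event $\liminf Q\le K$ has probability zero for every $K$. ∎
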